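# Projection Free Online Learning over Smooth Finite-Sum Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Projection-free online methods that keep their iterates in a set $\{h\le 0\}$ typically query $h$ in every round. When $h$ is an average over $n$ data points, each query is a pass over the data. We show that almost all of this work can be avoided. Assume that the components of $h$ are convex and smooth, that the set is bounded, and that a strictly feasible point is known, and let $\nu$ be the resulting condition number. We give a method that with high probability never leaves the set, and that evaluates $\tilde O(n+\nu\sqrt T)$ components in expectation over all $T$ rounds. For Lipschitz convex losses its expected regret is $O(\sqrt T+\nu\log^2(\nu T))$ in every dimension. For strongly-convex losses the regret is logarithmic in $T$, and the number of evaluations is polylogarithmic in $T$. In high dimension, and for $T$ at least a large multiple of $\nu^2$, we prove that $O(\sqrt T)$ regret requires $\Omega(n+\nu\sqrt T)$ evaluations, and $\Omega(n\nu\sqrt T)$ if feasibility must hold with probability one.

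## 1 Introduction

Online Gradient Descent (OGD) (Zinkevich, 2003) needs $O(d)$ operations per round, plus a projection that often costs far more. Levy and Krause (2019) showed that on a smooth set $\{h\le0\}$ the projection can be replaced by logarithmically many evaluations of $h$ and $\nabla h$. However, these evaluations may themselves be expensive. Constraints in machine learning are often defined by data,
$$\mathcal K:=\{x\in\mathbb R^d: h(x)\le 0\},\qquad h(x)=\frac1n\sum_{i=1}^n h_i(x). \tag{1}$$
The least-squares constraint that Levy and Krause take as their application has this form, and so does a bound on the training loss of a protected class. A single query per round then amounts to $nT$ component evaluations.

Sampling does not offer an obvious remedy. To achieve $O(\sqrt T)$ regret, the player may have to stay within about $1/\sqrt T$ of the boundary without crossing it. Estimating one value of $h$ to this accuracy takes about $T$ samples. Standard concentration does not allow these samples to be reused, since later iterates depend on them.

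**Contribution:** We show that the size of the data and the horizon can contribute additively to the cost. Suppose that each $h_i$ is convex and $\beta$-smooth, that $\mathcal K$ has diameter at most $D$, and that we know a point where $h\le-\sigma<0$. Set $\nu=\beta D^2/\sigma$. Against an adaptive adversary whose gradients are bounded by $G$, our method plays only feasible points with probability at least $1-\delta$. The following guarantees hold in expectation.

- For convex losses, the regret is $O(GD(\sqrt T+\nu\log^2(\nu T)))$, using $\tilde O(n+\nu\sqrt T)$ evaluations in total (Theorem 4.1). Once $T\ge\nu^2\log^4(\nu T)$, this is the regret of projected OGD, with no curvature factor.
- For $H$-strongly-convex losses, the regret is $O(\frac{G^2}{H}\log T)$ plus a term independent of $T$, using $\tilde O(n+\nu G/(HD))$ evaluations (Theorem 4.2).

In high dimension, and for $T$ at least a large multiple of $\nu^2$, the first count is optimal up to logarithms (Theorem 5.1). The same theorem shows that the failure probability cannot be removed: with $\delta=0$ the cost becomes the product $n\nu\sqrt T$.

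For fixed conditioning, the following methods all have $O(\sqrt T)$ regret.

| Method | Component evaluations | Feasibility |
|---|---|---|
| Levy and Krause (2019) | $\tilde O(nT)$ | every round |
| Hutchinson and Alizadeh (2025) | $O(nT)$ | every round |
| Yu et al. (2017) | $O(T)$ | long-term average only |
| This paper | $\tilde O(n+\sqrt T)$ | every round, with high probability |

The main idea is that $h$ never has to be estimated accurately. We linearize it at a base point, which changes only polylogarithmically many times. The remainder is nonnegative, and we show that it may be overestimated by a polylogarithmic *factor*, because the curvature accumulated in earlier rounds pays for the excess. Estimates of this quality can be maintained with polylogarithmically many samples per $\sqrt T/\nu$ rounds.

**Related work:** Mhammedi (2022, 2025) and Garber and Kretzu (2022) obtain $\tilde O(\sqrt T)$ regret on general sets with $\tilde O(T)$ membership or separation calls. Hutchinson and Alizadeh (2025) need one value and one subgradient of $h$ per round. These works do not require smoothness, but for the set (1) each of their calls reads all $n$ components. A constant number of linear optimizations per round cannot give dimension-free $O(\sqrt T)$ regret on general sets (Weibel et al., 2026).

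Yu et al. (2017) sample the constraint, but control only the cumulative violation. Variance reduction for finite-sum constraints has been studied offline (Gharehmohammadlou and Boob, 2026). The gap between sum and product in our lower bound parallels the offline gap between randomized and deterministic methods (Woodworth and Srebro, 2016).

Several of our ingredients are borrowed. The correction along the normal comes from Levy and Krause (2019). The radial correction and the use of surrogate gradients follow Cutkosky and Orabona (2018), Mhammedi (2022), and Hutchinson and Alizadeh (2025). We also use the control variates of SVRG (Johnson and Zhang, 2013), the be-the-leader argument (Kalai and Vempala, 2005), and telescoping over scales as in multilevel Monte Carlo (Giles, 2008). Skipping evaluations of a smooth term is the theme of gradient sliding (Lan, 2016), and our slowly updated anchors resemble those of Lookahead (Zhang et al., 2019).

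## 2 Setting and Preliminaries

**Notation:** We write $\|\cdot\|$ for the Euclidean norm. The notation $\tilde O$ hides powers of logarithms of $T$, $1/\delta$ and the condition numbers.

**Smooth sets:** The set $\mathcal K$ is given by Eq. (1), where each $h_i:\mathbb R^d\to\mathbb R$ is convex with a $\beta$-Lipschitz gradient. An *evaluation* returns $h_i(x)$ and $\nabla h_i(x)$ for one chosen index $i$ and one chosen point $x\in\mathbb R^d$. We assume that $\mathcal K$ has diameter at most $D$ and, after a translation, that $h(0)\le-\sigma<0$. The *condition number* is
$$\nu:=\beta D^2/\sigma .$$
The set $\mathcal K$ contains a segment of length $\sqrt{2\sigma/\beta}$, so $\nu\ge2$. It also contains a minimizer of $h$, so $\|\nabla h(0)\|\le\beta D$.

Levy and Krause use the curvature $\mu=\beta/\min_{\partial\mathcal K}\|\nabla h\|$. Convexity gives $\mu D\le\nu$. If $0$ minimizes $h$ and $\sigma=-h(0)$, smoothness gives $\nu\le2(\mu D)^2$. Note that our $\beta$ bounds the smoothness of each component, which can exceed that of $h$.

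**Online Learning:** The game lasts $T\ge2$ rounds. In round $t$ the player may make evaluations, and then plays $x_t$. The adversary, who sees the entire past and $x_t$, selects a convex loss $f_t$ on $\mathcal K$, and the player receives $g_t=\nabla f_t(x_t)$. Gradients, which may be subgradients, have norm at most $G$ on $\mathcal K$. For a given $H\ge0$, the losses satisfy
$$f_t(u)\ge f_t(x)+\nabla f_t(x)\cdot(u-x)+\tfrac H2\|u-x\|^2\qquad\forall x,u\in\mathcal K .$$
The case $H=0$ is the convex one. The player knows $\beta,\sigma,D,G,H$ and $T$. We measure
$$\mathrm{Regret}_T:=\max_{u\in\mathcal K}\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big).$$
If the player ever plays outside $\mathcal K$, the game is *aborted*. The summands for that round and all later rounds are then replaced by $GD$, which bounds any feasible summand.

**Preliminaries:** Given a *base point* $p$, let $v=\nabla h(p)$ and
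$$\ell(x)=h(p)+v\cdot(x-p),\qquad \phi_i(x)=h_i(x)-h_i(p)-\nabla h_i(p)\cdot(x-p).$$
Then $h=\ell+\phi$, where $\phi=\frac1n\sum_i\phi_i$. The functions $\phi_i$ and $\phi$ are convex, $\beta$-smooth and nonnegative, and they vanish at $p$.

**Lemma 2.1.** *For $\psi\in\{\phi_1,\dots,\phi_n,\phi\}$ and all $x,y$,*
$$\|\nabla\psi(x)\|^2\le2\beta\psi(x),\qquad \big|\sqrt{\psi(x)}-\sqrt{\psi(y)}\big|\le\sqrt{\beta/2}\,\|x-y\| .$$

*Proof.* The first claim follows from $0\le\psi(x-\nabla\psi(x)/\beta)\le\psi(x)-\|\nabla\psi(x)\|^2/(2\beta)$. Combining it with smoothness gives $\psi(y)\le(\sqrt{\psi(x)}+\sqrt{\beta/2}\,\|x-y\|)^2$. □

In particular,
$$\phi(x)\le2\phi(y)+\beta\|x-y\|^2,\qquad \phi(x)\le\tfrac\beta2\|x-p\|^2. \tag{2}$$

## 3 Approximate Projection from Samples

In this section we fix $p$ and present CertProj (Certified Projection). It maps a candidate $w$ to a feasible point, using only $\ell$ and a few stored estimates.

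**Algorithm description:** We keep *anchors* $a_0,\dots,a_L$ with $a_L=p$, and write $J=L+1$. For $k<L$, let
$$\Delta_k=\frac1n\sum_{i=1}^n\Big(\sqrt{\phi_i(a_k)}-\sqrt{\phi_i(a_{k+1})}\Big)^2 .$$
Given an integer $r$, let $\hat\Delta_k$ be the average of $2^kr$ of these summands, drawn independently and uniformly. Computing it takes $3\cdot2^kr$ evaluations. The *certificate* of level $k$ is
$$W_k=2\hat\Delta_k+\frac{\beta\|a_k-a_{k+1}\|^2}{24\cdot2^k}.$$
We call it *valid* if
$$\Delta_k\le W_k\le4\Delta_k+\frac{\beta\|a_k-a_{k+1}\|^2}{12\cdot2^k}. \tag{3}$$
High levels use many samples, but their anchors will move rarely. Throughout, $\Lambda:=2GD/\sigma$, so that $\beta\Lambda=2\nu G/D$.

> **Algorithm 1** CertProj
>
> **Input:** $w\in\mathbb R^d$. **Output:** a point $x$ and a multiplier $\lambda\in[0,\Lambda]$.
>
> Let $U=\ell(w)+J\beta\|w-a_0\|^2+2J\sum_{k<L}W_k$.
>
> 1. If $U\le0$, output $x=w$ and $\lambda=0$.
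> 2. Else, if $\|v\|\ge\sigma/D$ and $U\le\|v\|^2/(4\beta)$, output $x=w-2Uv/\|v\|^2$ and $\lambda=2G/\|v\|$.
> 3. Else, output $x=\sigma w/(\sigma+U)$ and $\lambda=\Lambda$.

The second case moves along the normal, and the third shrinks toward the origin. The guarantee involves the spread of the anchors around $w$,
$$P(w):=\sum_{k=0}^L2^{-k}\|w-a_k\|^2 .$$

**Theorem 3.1.** *Suppose that all certificates are valid. Then CertProj outputs $x\in\mathcal K$, and for every $0<\theta\le1/(8\beta\Lambda)$,*
$$G\|x-w\|+\theta\|\lambda v\|^2\le\lambda\Big(\ell(w)+2J\beta P(w)+16J\sum_{k=0}^L\phi(a_k)\Big)+4\theta G^2 .$$

The coefficient of $\ell(w)$ is exactly $\lambda$. Only the nonnegative terms are inflated.

**Lemma 3.1.** *For fixed anchors, a freshly drawn certificate is valid with probability at least $1-2\exp(-r/24)$.*

### 3.1 Proof of Theorem 3.1

We first bound $U$ from both sides. The triangle inequality in $\mathbb R^n$ gives $\sqrt{\phi(a_k)}\le\sqrt{\phi(a_{k+1})}+\sqrt{\Delta_k}$. Since $\phi(a_L)=0$, Lemma 2.1 yields
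$$\sqrt{\phi(w)}\le\sqrt{\beta/2}\,\|w-a_0\|+\sum_{k<L}\sqrt{\Delta_k}.$$
There are $J$ terms on the right. By Cauchy–Schwarz and (3),
$$U\ge\ell(w)+2\phi(w)\ge h(w). \tag{4}$$

In the other direction, we have $\Delta_k\le\phi(a_k)+\phi(a_{k+1})$ and $\sum_{k<L}2^{-k}\|a_k-a_{k+1}\|^2\le6P(w)$. Hence (3) gives
$$U\le\ell(w)+2J\beta P(w)+16J\sum_{k=0}^L\phi(a_k).$$
It remains to show, in each of the three cases, that $x\in\mathcal K$ and
$$G\|x-w\|+\theta\|\lambda v\|^2\le\lambda U+4\theta G^2 .$$

In the first case, both claims are immediate from (4).

In the second case, (2) and (4) give
$$h(x)\le\ell(w)-2U+2\phi(w)+\frac{4\beta U^2}{\|v\|^2}\le0 .$$
Moreover, $G\|x-w\|=\lambda U$ and $\|\lambda v\|=2G$.

In the third case, convexity gives $h(x)\le(\sigma h(w)+Uh(0))/(\sigma+U)\le0$. Thus $\|x\|\le D$, and $G\|x-w\|=GU\|x\|/\sigma\le\lambda U/2$. If $\|v\|<\sigma/D$, then $\|\lambda v\|\le2G$. Otherwise $\|v\|^2<4\beta U$, and so $\theta\|\lambda v\|^2\le4\theta\beta\Lambda\cdot\lambda U\le\lambda U/2$. □

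### 3.2 Proof of Lemma 3.1

Let $b=\frac\beta2\|a_k-a_{k+1}\|^2$. The case $b=0$ is trivial. Otherwise, by Lemma 2.1, each sampled summand equals $bX$ with $X\in[0,1]$. On this interval $\exp(-X)\le1-X/2$ and $\exp(X)\le1+2X$.

Apply Markov's inequality to the exponentials of plus and minus the sum of the $2^kr$ variables $X$. Except with probability $2\exp(-r/24)$,
$$\frac{\Delta_k}2-\frac{b}{24\cdot2^k}\le\hat\Delta_k\le2\Delta_k+\frac{b}{24\cdot2^k}.$$
Since $W_k=2\hat\Delta_k+b/(12\cdot2^k)$, this implies (3). □

## 4 Regret Guarantees

### 4.1 Convergence Guarantees

Our method runs unconstrained OGD on a candidate $w_t$, and plays $x_t$, the output of CertProj on $w_t$. Its clock is driven by the multipliers $\lambda_t$. The *mass* of a set of rounds is the sum of their multipliers. Rounds are grouped into *ticks* of roughly equal mass, and anchor $k$ moves once every $2^k$ ticks. Ticks are grouped into *epochs*, within which the base point is fixed.

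The method has parameters $N,\gamma>0$ and $\delta\in(0,1/T]$. Set
$$L=\lceil\log_2(80N+20)\rceil,\quad J=L+1,\quad C=32J^2,\quad r=\lceil24\ln(4T/\delta)\rceil .$$
Let $\gamma_t=\gamma+Ht$ and $M_t=\sum_{s\le t}\lambda_s$. Base points approximately minimize
$$F_t(x)=\frac\gamma2\|x\|^2+\sum_{s\le t}\Big(g_s\cdot(x-x_s)+\frac H2\|x-x_s\|^2\Big)+M_th(x).$$

> **Algorithm 2** OGD with CertProj
>
> **At the start of an epoch,** after $t_0$ rounds:
>
> 1. Find $p$ with $\|\nabla F_{t_0}(p)\|\le G$ using SVRG (Section 4.4). Compute $h(p)$ and $v=\nabla h(p)$.
> 2. Set $\eta=8/\gamma_{t_0}$, $\;m=1/(10C\beta\eta)$ and $B=M_{t_0}+2/(\beta\eta)$. Set $w_{t_0+1}$ and all anchors to $p$, set all $W_k=0$, and open a tick.
>
> **In each round** $t$ of the epoch:
>
> 3. Let $(x_t,\lambda_t)=\mathrm{CertProj}(w_t)$. Play $x_t$ and receive $g_t$.
> 4. With probability $\lambda_t/m$, draw $i$ uniformly and set $\xi_t=Cm\nabla\phi_i(w_t)$. Otherwise set $\xi_t=0$.
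> 5. With $\pi_t=8J\beta\sum_{k=0}^L2^{-k}(w_t-a_k)$, update
> $$w_{t+1}=w_t-\eta\,(g_t+\lambda_tv+\lambda_t\pi_t+\xi_t).$$
> 6. If $M_t-M_{t_0}\ge B/(2C)$ or $\gamma_t\ge2\gamma_{t_0}$, end the epoch.
> 7. Otherwise, if the open tick has mass at least $m/2$, close it and open another. Say it was the $j$-th tick of the epoch. For each $k<L$ such that $2^k$ divides $j$, set
> $$a_k\leftarrow a_k+\frac1{2^km}\sum_s\lambda_s(w_s-a_k),$$
> where $s$ ranges over the last $2^k$ ticks. Then redraw $W_k$ for these $k$.

Whenever $a_{k+1}$ is updated, so is $a_k$. The certificates therefore always refer to the current anchors.

The terms $\pi_t$ and $\xi_t$ pay for the two inflated terms of Theorem 3.1. The first pulls the candidate toward the anchors, and the second pulls it toward small values of $\phi$.

The next two theorems hold in the setting of Section 2, for any $\delta\in(0,1/T]$.

**Theorem 4.1.** *Let $H=0$. Take $N=2\nu\sqrt T$ and $\gamma=G\sqrt T/D+160C\beta\Lambda$. With probability at least $1-\delta$, Algorithm 2 plays only points of $\mathcal K$. Moreover,*
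$$\mathbb E[\mathrm{Regret}_T]\le O\Big(GD\big(\sqrt T+\nu\log^2(\nu T)\big)\Big),$$
*and the expected number of evaluations is $O\big((n+\nu\sqrt T)\log^5(\nu T/\delta)\big)$.*

**Theorem 4.2.** *Let $H>0$. Take $N=2\nu G/(HD)$ and $\gamma=160C\beta\Lambda$. With probability at least $1-\delta$, Algorithm 2 plays only points of $\mathcal K$. Moreover,*
$$\mathbb E[\mathrm{Regret}_T]\le O\Big(\frac{G^2}H\log T+GD\,\nu\log^2(N+2)\Big),$$
*and the expected number of evaluations is $O\big((n+N)\log^5((N+2)\nu T/\delta)\big)$.*

In both cases the expected number of additional arithmetic operations is $O(dT)+\tilde O(d(n+N))$.

### 4.2 Applications: Constraints Defined by Data

Consider the least-squares constraint $h_i(x)=(z_i\cdot x-y_i)^2-b$, with $\Sigma=\frac1n\sum_iz_iz_i^\top\succ0$. Suppose that the least-squares solution is given and is strictly feasible. Taking it as the origin gives $\nu=8\max_i\|z_i\|^2/\lambda_{\min}(\Sigma)$.

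An evaluation costs $O(d)$. For $T\ge\nu^2\log^4(\nu T)$, we therefore obtain expected regret $O(GD\sqrt T)$ in expected time $\tilde O(d(n+T))$. Up to logarithms, this is the time needed to read the data and the gradients. The matrix $\Sigma$ is never formed. By comparison, the method of Levy and Krause takes $\tilde O(ndT)$ time, or $\tilde O(d^2T)$ after forming $\Sigma$.

As a second example, let $h_i(x)=c_i(z_i\cdot x)+\alpha\|x\|^2-b$. Here each $c_i$ is a nonnegative convex $1$-smooth loss, $\|z_i\|\le1$, and $0<\alpha\le1$. Given a point with margin $\sigma$, we may take $\nu\le12b/(\alpha\sigma)$, regardless of $n$ and $d$.

### 4.3 Proof of the Feasibility and Regret Bounds

Both choices of parameters satisfy
$$\gamma\ge160C\beta\Lambda,\qquad N\ge\beta\Lambda T/\gamma_T .$$

**Lemma 4.1.** *In every epoch:*

*(i) $\Lambda\le m/2$, or equivalently $\eta\beta\Lambda\le1/(20C)$. Hence every tick has mass at most $m$.*

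*(ii) The mass of the epoch is at most $B/C\le(80N+20)m\le2^Lm$.*

*(iii) Every round $t$ of the epoch satisfies $\eta\le16/\gamma_{t-1}$.*

*Proof.* Part (i) follows from $m=\gamma_{t_0}/(80C\beta)$.

For (ii), the last round adds at most $\Lambda\le B/(2C)$ to a mass that is below $B/(2C)$. Also $B/C=(80\beta M_{t_0}/\gamma_{t_0}+20)m$, and $M_{t_0}/\gamma_{t_0}\le\Lambda t_0/\gamma_{t_0}\le\Lambda T/\gamma_T$.

For (iii), Step 6 ensures $\gamma_{t-1}<2\gamma_{t_0}$. □

Write $a_{k,t}$ for anchor $k$ in round $t$. The next lemma says that, in total, the anchors are no worse than the candidates for any nonnegative convex function.

**Lemma 4.2.** *Let $\psi\ge0$ be convex and let $0\le k\le L$. Summing over any initial part of an epoch,*
$$\sum_t\lambda_t\psi(a_{k,t})\le\sum_t\lambda_t\psi(w_t)+2^km\,\psi(p).$$

*Proof.* Split the rounds into the intervals between updates of $a_k$. By Lemma 4.1, each interval has mass at most $2^km$. On one interval, let $a$ be the anchor and set
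$$a'=a+(2^km)^{-1}\sum_t\lambda_t(w_t-a).$$
This is a convex combination of $a$ and the points $w_t$, so
$$2^km\big(\psi(a')-\psi(a)\big)\le\sum_t\lambda_t\big(\psi(w_t)-\psi(a)\big).$$
For every interval but the last, $a'$ is the next anchor. Sum over the intervals, and use $\psi(a')\ge0$ for the last one. □

**Feasibility.** At most $T$ ticks are closed, so at most $2T$ certificates are drawn. By Lemma 3.1 and a union bound, all are valid with probability at least $1-\delta$. Let $\tau$ be the number of rounds before the first round that uses an invalid certificate, with $\tau=T$ if there is none. Then $\Pr(\tau<T)\le\delta$, and Theorem 3.1 gives $x_t\in\mathcal K$ for all $t\le\tau$.

The following is our main lemma.

**Lemma 4.3.** *Consider an epoch that starts after $t_0<\tau$ rounds, and let $t_1$ be its last round not exceeding $\tau$. There is a random variable $Z$ such that, simultaneously for all $u\in\mathbb R^d$,*
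$$F_{t_0}(p)\le F_{t_1}(u)+11\eta G^2(t_1-t_0)+Z .$$
*The sum of the variables $Z$ over all such epochs has nonpositive expectation.*

*Proof.* All sums over $t$ range over $t_0<t\le t_1$. Let $P_t=P(w_t)$, computed with the anchors of round $t$. Put
$$\bar P=\sum_t\lambda_tP_t,\qquad \bar\phi=\sum_t\lambda_t\phi(w_t),\qquad M=\sum_t\lambda_t .$$

*The approximate projection.* By Lemma 4.1(i), we may apply Theorem 3.1 with $\theta=2\eta$. Lemma 4.2 with $\psi=\phi$ gives $\sum_t\lambda_t\phi(a_{k,t})\le\bar\phi$ for each $k$. Writing $\ell(w_t)=\ell(u)+v\cdot(w_t-u)$, we obtain
$$\sum_tg_t\cdot(x_t-u)\le M\ell(u)+\sum_t(g_t+\lambda_tv)\cdot(w_t-u)+2J\beta\bar P+16J^2\bar\phi+\sum_t\big(8\eta G^2-2\eta\|\lambda_tv\|^2\big). \tag{5}$$

*The gradient step.* Let $d_t=g_t+\lambda_tv+\lambda_t\pi_t+\xi_t$. By Cauchy–Schwarz, $\|\pi_t\|^2\le128J^2\beta^2P_t$. Expanding $\|w_{t+1}-u\|^2$ and telescoping gives
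$$\sum_td_t\cdot(w_t-u)\le\frac{\|u-p\|^2}{2\eta}+2\eta\sum_t\big(G^2+\|\lambda_tv\|^2+\|\xi_t\|^2\big)+256\eta\Lambda J^2\beta^2\bar P. \tag{6}$$

*The pull toward the anchors.* We have $2(w-a)\cdot(w-u)=\|w-a\|^2+\|w-u\|^2-\|a-u\|^2$. Applying Lemma 4.2 with $\psi=\|\cdot-u\|^2$ at each of the $J$ levels gives
$$-\sum_t\lambda_t\pi_t\cdot(w_t-u)\le-4J\beta\bar P+4J^2\beta m\|u-p\|^2. \tag{7}$$

*The sampled gradient.* Write $\xi_t=C\lambda_t\nabla\phi(w_t)+\zeta_t$. By convexity of $\phi$ and Young's inequality,
$$-\sum_t\xi_t\cdot(w_t-u)\le CM\phi(u)-C\bar\phi-\sum_t\zeta_t\cdot(w_t-p)+\frac\eta2\Big\|\sum_t\zeta_t\Big\|^2+\frac{\|u-p\|^2}{2\eta}. \tag{8}$$

Now add (5)–(8). The terms $\|\lambda_tv\|^2$ cancel. The coefficient of $\bar P$ is $-2J\beta(1-128J\eta\beta\Lambda)$, which is negative by Lemma 4.1(i). The coefficient of $\|u-p\|^2$ is $1/\eta+1/(80\eta)\le2/\eta$. Since $\ell\le h$ and $CM\le B$, we get
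$$\sum_tg_t\cdot(x_t-u)\le Mh(u)+B\phi(u)+\frac2\eta\|u-p\|^2+10\eta G^2(t_1-t_0)+Z, \tag{9}$$
where
$$Z=2\eta\sum_t\|\xi_t\|^2+\frac\eta2\Big\|\sum_t\zeta_t\Big\|^2-\sum_t\zeta_t\cdot(w_t-p)-\frac C2\bar\phi .$$

*Paying for the inflation.* The term $B\phi(u)$ is the price of our crude estimates. The growth of $F_{t_0}$ around $p$ covers it. Indeed, $\gamma_{t_0}/2=4/\eta$, and so
$$
\begin{aligned}
F_{t_0}(u)-F_{t_0}(p)&=\nabla F_{t_0}(p)\cdot(u-p)+M_{t_0}\phi(u)+\frac4\eta\|u-p\|^2\\
&\ge-\frac{\eta G^2}4+B\phi(u)+\frac2\eta\|u-p\|^2 .
\end{aligned}
$$
The inequality spends $\|u-p\|^2/\eta$ on the linear term, by Young's inequality, and another $\|u-p\|^2/\eta$ on $2\phi(u)/(\beta\eta)$, by (2). Also,
$$F_{t_1}(u)-F_{t_0}(u)\ge\sum_tg_t\cdot(u-x_t)+Mh(u).$$
Together with (9), these two bounds prove the claimed inequality.

*The noise.* Whether round $t$ belongs to a given epoch and satisfies $t\le\tau$ is determined before $\xi_t$ is drawn. Conditionally on everything before this draw, $\zeta_t$ has mean zero, and Lemma 2.1 gives
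$$\mathbb E\|\zeta_t\|^2\le\mathbb E\|\xi_t\|^2\le2\beta C^2m\lambda_t\phi(w_t).$$
For a fixed instance and horizon, all these variables are bounded. The cross terms in $\|\sum_t\zeta_t\|^2$ therefore have mean zero, as do the terms $\zeta_t\cdot(w_t-p)$. Setting $Z=0$ for epochs that do not start before round $\tau$ ends, each epoch satisfies
$$\mathbb EZ\le\mathbb E\big[(5\eta\beta C^2m-C/2)\,\bar\phi\big]=0. \qquad\square$$

**Regret.** Fix $u\in\mathcal K$. Apply Lemma 4.3 to each epoch with the next base point as comparator, and to the last epoch with $u$. The inequalities telescope. Using $F_0\ge0$ and Lemma 4.1(iii),
$$0\le F_\tau(u)+176G^2\sum_{t=0}^{T-1}\frac1{\gamma_t}+\sum Z .$$
Since $h(u)\le0$, the assumption on the losses gives
$$F_\tau(u)\le\frac{\gamma D^2}2+\sum_{t\le\tau}\big(f_t(u)-f_t(x_t)\big).$$
Each round after $\tau$ contributes at most $GD$ to the regret. The variables $Z$ do not depend on $u$, so we may maximize over $u$ and then take expectations:
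$$\mathbb E[\mathrm{Regret}_T]\le\frac{\gamma D^2}2+176G^2\sum_{t=0}^{T-1}\frac1{\gamma+Ht}+\delta GDT .$$

Now $\beta\Lambda D^2=2\nu GD$, $C=O(\log^2(N+2))$ and $\delta T\le1$. In Theorem 4.1 the sum is at most $D\sqrt T/G$. In Theorem 4.2 it is at most $1/\gamma+(1+\ln T)/H$, and $G^2/\gamma\le GD$. Both regret bounds follow. □

### 4.4 Complexity of Algorithm 2

Let $\mathcal L=\log((N+2)\nu T/\delta)$. The bounds below do not require the certificates to be valid.

**Number of epochs.** Let $B_t=M_t+\gamma_t/(4\beta)$, so that $B=B_{t_0}$. Each completed epoch either doubles $\gamma_t$ or multiplies $B_t$ by at least $1+1/(2C)$. Both sequences are nondecreasing, with $\gamma_T/\gamma_1\le T$ and $B_T/B_1\le4\beta\Lambda T/\gamma+T\le2T$. Hence there are $O(C\log T)=O(\mathcal L^3)$ epochs.

**Sampling.** By Lemma 4.1(ii), an epoch closes $O(N+1)$ ticks, and Step 4 uses $O(N+1)$ evaluations in expectation. Level $k$ uses $3\cdot2^kr$ evaluations per $2^k$ ticks. Certificates therefore cost $O((N+1)rL)=O((N+1)\mathcal L^2)$ evaluations per epoch.

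**Base points.** We use the following result of Johnson and Zhang (2013, Theorem 1). Let $F$ be an $\alpha$-strongly-convex average of $n$ convex $\kappa\alpha$-smooth functions. Run SVRG with step size $1/(10\kappa\alpha)$ and $\lceil50\kappa\rceil$ inner steps. Each stage uses $O(n+\kappa)$ component gradients, and the expected suboptimality after $s$ stages is at most $2^{-s}$ times the initial one.

For $F=F_{t_0}$ we have $\kappa=1+\beta M_{t_0}/\gamma_{t_0}\le1+N$. We start from $0$, and stop at the first stage whose full gradient has norm at most $G$. By smoothness, strong convexity and Markov's inequality, the test fails at stage $s$ with probability at most $2^{-s}\kappa\|\nabla F(0)\|^2/G^2$.

As long as the game continues, all played points lie in $\mathcal K$. Strong convexity and the gradient bound then give $H\|x_t\|\le2G$. Hence
$$\|\nabla F(0)\|\le(3G+\Lambda\beta D)T=(3+2\nu)GT .$$
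The expected number of stages is thus $O(\mathcal L)$, and Step 1 costs $O((n+N)\mathcal L)$ evaluations in expectation.

Multiplying by the number of epochs gives $O((n+N)\mathcal L^5)$ evaluations.

For the arithmetic cost, store $\sum_k2^{-k}a_k$, $\sum_kW_k$, and running sums for $F_t$ and for each level. The per-level sums are updated once per tick. The work is then $O(d)$ per round and per evaluation, and $O(dL)$ per tick and per epoch. This completes the proofs of Theorems 4.1 and 4.2. □

## 5 A Matching Lower Bound

Here we fix $G=2$, $D=5$, $\sigma=1$ and $\beta=\nu/25$.

**Theorem 5.1.** *Let $A\ge1$, $\nu\ge50$, $\delta\in[0,1/8]$, $T\ge(120A\nu)^2$ and $d\ge5nT^3$. Consider the instances with these parameters whose losses are linear and fixed in advance. Suppose that on every such instance a randomized player*

- *stays in $\mathcal K$ with probability at least $1-\delta$,*
- *has expected regret at most $AGD\sqrt T$, and*
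- *makes at most $Q$ evaluations in expectation.*

*Then, for an absolute constant $c>0$,*
$$Q\ge\frac cA\Big(n+\nu\sqrt T\,\min\{n,\log(1/\delta)\}\Big).$$

Thus Theorem 4.1 is optimal up to logarithms when $T\ge\nu^2\log^4(\nu T)$, the hypotheses above hold, and $1/\delta$ is polynomial in $T$.

For $\delta=0$ the lower bound is $\Omega(n\nu\sqrt T)$, and this too is attained up to logarithms. It suffices to run Algorithm 2 with $h$ as a single component, in which case every certificate is valid.

### 5.1 Proof of Theorem 5.1

We prove the two terms separately. In each case we compare a *base run* with a run on a modified constraint that uses the same losses and random bits.

**The first term.** In the base instance, $h_i(x)=\|x\|^2-1$ and $f_t(x)=-e_1\cdot x$. Suppose that $Q\le n/4$. Then some component $i$ is evaluated with probability at most $1/4$.

Adding $2n\,e_1\cdot x$ to this component gives an admissible instance whose feasible points satisfy $e_1\cdot x\le\sqrt2-1<1/2$. If the base run never evaluates $i$ and plays a point with $e_1\cdot x>1/2$, then the modified run is aborted. So with probability at least $1-1/4-\delta\ge5/8$, the base run plays no such point.

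Against the comparator $e_1$, every round contributes a nonnegative amount, and on this event it contributes at least $1/2$. The expected regret is at least $5T/16>10A\sqrt T$, a contradiction. Hence $Q>n/4$.

**The second term.** Let
$$q=\Big\lfloor\min\Big\{\frac n4,\log_4\frac1{8\delta}\Big\}\Big\rfloor,\qquad k=\Big\lfloor\frac{\beta\sqrt T}{3000A}\Big\rfloor,\qquad\rho=\frac1{2\sqrt k},\qquad\varepsilon=\frac{\beta\rho}8 .$$
The hypotheses give $\beta^2/2\le k\le T$, $\varepsilon\le1$ and $q+1\le n$. We show that $Q>k(q+1)/8$. This suffices, since $q+1=\Omega(\min\{n,\log(1/\delta)\})$. Assume the contrary.

*The base instance.* Write $x=(s,y)\in\mathbb R\times\mathbb R^{d-1}$, and let
$$Y=\{y:\|y\|\le1,\ y_l\le2\rho\ \ \forall l\},\qquad h_i(x)=s^2-1+\frac\beta2\,\mathrm{dist}(y,Y)^2 .$$
These functions are convex and $\beta$-smooth. Feasible points satisfy $|s|\le1$ and $\|y\|\le2$, so the instance is admissible.

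Select $k$ disjoint groups of $4nk^2$ coordinates of $y$. Draw $l_j$ uniformly from group $j$, independently for $j=1,\dots,k$. Form $k$ consecutive blocks of $\lfloor T/k\rfloor$ rounds. The loss in block $j$ is $-s-\varepsilon y_{l_j}$, and any remaining losses are zero. The comparator is $u=(1,\,2\rho\sum_je_{l_j})\in\mathcal K$.

*The modified instances.* Let $Y_j=\{y\in Y:y_{l_j}\le\rho\}$. For a set $I$ of $\lceil n/2\rceil$ indices, replace $Y$ by $Y_j$ in the components $i\in I$. This instance is admissible, and its feasible set $\mathcal K_j\subseteq\mathcal K$ does not depend on $I$.

Consider a round of block $j$. If $x\in\mathcal K$ and $z=(y_{l_j}-2\rho)_+$, then $1-s\ge\beta z^2/4$. Therefore
$$f_t(x)-f_t(u)\ge\beta z^2/4-\varepsilon z\ge-\varepsilon\rho/8. \tag{10}$$
If $x\in\mathcal K_j$ and $z=(y_{l_j}-\rho)_+$, then $1-s\ge\beta z^2/8$. Therefore
$$f_t(x)-f_t(u)\ge\varepsilon\rho+\beta z^2/8-\varepsilon z\ge3\varepsilon\rho/4. \tag{11}$$
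The charge $GD$ for an aborted round also exceeds $3\varepsilon\rho/4$.

*The player usually stays in $\mathcal K_j$.* Assign each evaluation to the round whose play follows it. Say that an evaluation at $(s,y)$ *detects* $l_j$ if the projection of $y$ onto $Y$ lies outside $Y_j$. An evaluation that does not detect $l_j$ has the same answer in the base and modified instances. Consider three events in the base run.

(a) *An evaluation before block $j$ detects $l_j$.* These evaluations are independent of $l_j$, and a point of $Y$ has at most $\rho^{-2}=4k$ coordinates above $\rho$. The probability is at most $4kQ/(4nk^2)\le1/8$.

(b) *Block $j$ contains more than $q$ evaluations.* Averaged over $j$, the probability is at most $Q/(k(q+1))\le1/8$.

(c) *Neither (a) nor (b) occurs, and a point outside $\mathcal K_j$ is played in block $j$.* Draw $I$ uniformly and independently. It avoids all components evaluated in block $j$ with probability at least
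$$\prod_{i=0}^{q-1}\frac{\lfloor n/2\rfloor-i}{n-i}\ge4^{-q}.$$
In that case the modified run follows the base run until it is aborted, which happens in block $j$ at the latest. Hence (c) has probability at most $4^q\delta\le1/8$.

On average over $j$, none of these events occurs with probability at least $5/8$. Then every round of block $j$ obeys (11), and otherwise it obeys (10). The blocks cover at least $T/2$ rounds, and the remaining rounds contribute nonnegative amounts. Thus
$$\mathbb E[\mathrm{Regret}_T]\ge\frac T2\Big(\frac58\cdot\frac34-\frac38\cdot\frac18\Big)\varepsilon\rho\ge\frac{T\varepsilon\rho}8=\frac{\beta T}{256k}>10A\sqrt T .$$
This contradicts the assumed regret bound. □

## 6 Conclusion

For a smooth finite-sum constraint with a known strictly feasible point, we determined up to logarithms the number of evaluations needed for $O(\sqrt T)$ regret, in high dimension and for long horizons. It is $n+\nu\sqrt T$ when a small failure probability is allowed, and $n\nu\sqrt T$ when it is not.

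Our regret bounds hold in expectation, and we did not optimize the constants or the powers of the logarithms. The results leave open the optimal tradeoff for $T<\nu^2$, as well as the case of several finite-sum constraints.
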